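# Attack, Then Mix: When the Interpolated Adversarial Training Loss Generalizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolated Adversarial Training (IAT) attacks the training points and then mixes the results. Its loss therefore depends on where the adversarial examples are, whereas the usual adversarial loss depends only on the loss they attain. We ask whether the IAT training loss converges to its population value uniformly over norm-bounded networks, and we answer this for every attack norm. Up to a logarithmic factor, the generalization gap on $n$ samples is the largest diameter of an intersection of two attack balls that has volume at most $1/n$. In dimension $d$ this is $n^{-1/(d+1)}$ for $\ell_2$ attacks. For $\ell_\infty$ and $\ell_1$ attacks it does not tend to zero. Mixup, adversarial training, and mixing before attacking all have gaps of order at most $n^{-1/2}$, up to logarithms, on the same networks. The upper bound rests on a law of large numbers for adversarial examples that is uniform over all continuous models.

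**Keywords:** Adversarial Training, Mixup, Uniform Convergence, Macbeath Regions

## 1. Introduction

Adversarial training (Madry et al., 2018) makes networks robust at some cost in clean accuracy. Lamb et al. (2019) reduce this cost by applying Mixup (Zhang et al., 2018) to both the clean and the attacked data. They attribute part of the improvement to smaller weight norms. In fixed dimension, bounded norms do make the Mixup loss and the adversarial loss generalize, so one might expect the same of their combination.

However, the combination has a feature that neither part has. A tiny change in a model barely changes the maximum of the loss over a ball, but it can move the maximizer across the ball. IAT then evaluates the model on segments that start at this maximizer. Its loss is thus discontinuous in the model, and covering the model class gives no control over it.

**Our contribution:** We determine how well the IAT loss generalizes.

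- We introduce a modulus $\omega$ of the attack ball. We show that it tends to zero exactly for strictly convex norms, and compute its order for every $\ell_\rho$ norm: Section 4.
- We prove that the empirical distribution of adversarial examples converges at rate $\omega(1/n)$, up to a logarithmic factor, simultaneously for all continuous models: Section 5.2.
- We show that $\omega(1/n)$ is the generalization gap of IAT, up to the same factor, for every class between a norm ball of two-layer ReLU networks and a Lipschitz ball: Section 5.3.

## 2. Related Work

**Generalization with interpolation:** Zhang et al. (2021) study Mixup through a second-order expansion, and Lamb et al. (2019) extend this approach to IAT. Their Theorem 2 bounds the *clean* test loss by the IAT training loss, a Rademacher complexity, and corrections that include an unquantified Taylor remainder. We compare the exact IAT loss with its own population value, and know of no earlier rate for this difference.

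**Adversarial Rademacher complexity:** Yin et al. (2019) and Awasthi et al. (2020) gave norm-based bounds for adversarial losses. Xiao et al. (2024) obtained $\widetilde O(n^{-1/2})$ bounds for deep networks and arbitrary perturbation sets. Their argument uses the stability of a maximum value, which a maximizer lacks. Montasser et al. (2019) showed that the adversarial 0–1 loss can fail to converge uniformly on a VC class. In our setting the adversarial loss does converge uniformly, and the failure appears only after mixing.

**The structure of attack maps:** Under a quadratic penalty, the optimal attack is stable when the inner problem is strongly concave (Sinha et al., 2018), and it is always cyclically monotone (Abdollahpoorrostam et al., 2026). Kim and Kwon (2026) prove convergence of saddle-point attacks for regular transport costs. We treat hard norm constraints and all models at once. We use only the fact that an attack picks the top point of a ball in one fixed ordering. That such consistency helps learning is an idea from choice theory (Kalai, 2003; Beigman and Vohra, 2006).

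**Tools:** The intersections we use are Macbeath regions. Their comparison with caps is classical (Ewald et al., 1970; Bárány and Larman, 1988), and Lemma 1 is a version of it. Lemma 3 is analogous to estimates that control gradients of convex functions by their values (e.g., Delalande and Mérigot, 2023). The chaining step follows Ossiander (1987).

## 3. Background

### 3.1 Adversarial Attacks

Let $d\ge2$ and $K=\{\delta\in\mathbb R^d:\|\delta\|\le\epsilon\}$, where the norm is arbitrary and $\epsilon>0$. For continuous $g:\mathbb R^d\to\mathbb R$, let $T_g(x)$ be the lexicographically largest maximizer of $g$ on $x+K$. This is a Borel map. Some consistent rule for ties is needed, since otherwise a constant model would allow every attack map.

We use the logistic loss $\ell(q,y)=\log(1+e^q)-yq$. The adversarial example for a model $f$ is $\hat x=T_f(x)$ if $y=0$, and $\hat x=T_{-f}(x)$ if $y=1$.

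### 3.2 Interpolated Adversarial Training

Draw $(x,y),(x',y')\sim\mu$ and $\lambda\sim\mathrm{Beta}(\alpha,\beta)$ independently. Put $\tilde x=\lambda x+(1-\lambda)x'$ and $\tilde y=\lambda y+(1-\lambda)y'$, and define

$$\mathcal L_c(f;\mu)=\mathbb E\,\ell(f(\tilde x),\tilde y),\qquad \mathcal L_a(f;\mu)=\mathbb E\,\ell\big(f(\lambda\hat x+(1-\lambda)\hat x'),\tilde y\big),\qquad \mathcal L=\frac{\mathcal L_c+\mathcal L_a}2 .$$

When $\mu$ is the empirical distribution, $\mathcal L$ is the IAT loss analyzed by Lamb et al. (2019).

## 4. The Overlap Modulus

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. Diameters are Euclidean. The attack balls centered at $\pm u$ overlap in

$$M(u)=(K-u)\cap(K+u)=\{w:u\pm w\in K\}.$$

The **overlap modulus** of $K$ is

$$\omega(v)=\sup\{\operatorname{diam}M(u):u\in K,\ \operatorname{vol}M(u)\le v\},\qquad v>0 .$$

**Why the modulus matters:** Suppose that a model is nearly flat near the data. A small bump can then move the attack on one training point by about $\operatorname{diam}M(u)$, while affecting only a set of inputs of volume about $\operatorname{vol}M(u)$. If this volume is well below $1/n$, most training attacks can be moved while most test attacks stay in place. Our upper bound shows that no model can do substantially more.

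**Theorem 1.**

1. *$\omega(v)\to0$ as $v\to0$ if and only if $K$ is strictly convex.*
2. *For every $K$ there is $c>0$ with $\omega(v)\ge c\,v^{1/(d+1)}$ for $v\le\operatorname{vol}K$.*
3. *For the $\ell_\rho$ norm, $\omega(v)\asymp v^{1/d_\rho}$ as $v\to0$, where*

$$d_\rho=\begin{cases}3+2(d-2)/\rho,&1<\rho\le2,\\ 1+d\rho/2,&2\le\rho<\infty.\end{cases}$$

Since $d_2=d+1$, no norm has a better rate than the Euclidean one.

## 5. Theoretical Analysis

Section 5.1 sets up the statistical problem. Section 5.2 treats the adversarial examples themselves, and Section 5.3 treats the IAT loss. All proofs are in Appendix B and rest on the lemmas of Appendix A.

### 5.1 Notation

Let $P$ be a distribution on $\mathbb R^d\times\{0,1\}$, and let $P_n$ be the empirical distribution of $n$ independent samples. Throughout, the law of $x$ has a bounded density and compact support $\Omega$. We put $\mathcal X=\operatorname{conv}\Omega+K$ and write $\Omega_y$ for the support of class $y$. We call $P$ *robustly separable* if both labels have positive probability and a hyperplane strictly separates $\Omega_0+K$ from $\Omega_1+K$.

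Let $\mathcal N_B$ consist of the networks $\sum_k a_k(w_k\cdot x+b_k)_+$ of any finite width with $\sum_k|a_k|(|w_k|+|b_k|)\le B$. It is contained in the class $\mathcal H_B$ of $B$-Lipschitz functions with $|f(0)|\le B$.

Constants $c,C>0$ may change between occurrences. They may depend on $d,K,P,B,\alpha,\beta$, but not on $n$. All bounds are for sufficiently large $n$. Expectations of suprema are outer expectations.

### 5.2 The effect of sampling on adversarial examples

Our main upper bound places no restriction on the complexity of the attacked model.

**Theorem 2.** *For each label $y_0$,*

$$\mathbb E\sup_{g,\gamma}\Big|(P_n-P)\big[\gamma(T_g(x))\,\mathbf 1\{y=y_0\}\big]\Big|\le C\,\omega(1/n)(\log n)^{4/3},$$

*where $g$ ranges over all continuous functions and $\gamma$ over all $1$-Lipschitz functions $\mathbb R^d\to[-1,1]$.*

For a strictly convex norm, the attacked sample therefore approaches the attacked population in Wasserstein distance, even if the model is chosen after seeing the sample.

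### 5.3 The effect of the attack norm on generalization

The same modulus governs the IAT loss.

**Theorem 3.** *Let $\mathcal N_B\subseteq\mathcal F\subseteq\mathcal H_B$. Then*

$$\mathbb E\sup_{f\in\mathcal F}\big|\mathcal L(f;P)-\mathcal L(f;P_n)\big|\le C\,\omega(1/n)(\log n)^{4/3}.$$

*If $P$ is robustly separable and $B\ge B_0(P,K,\alpha,\beta)$, then also*

$$\mathbb E\sup_{f\in\mathcal F}\big(\mathcal L(f;P)-\mathcal L(f;P_n)\big)\ge c\,\omega(1/n).$$

With Theorem 1, this gives the following rates.

| Attack norm | Gap of the IAT loss, up to logarithms |
|---|---|
| $\ell_1$, $\ell_\infty$, or any norm that is not strictly convex | does not tend to zero |
| $\ell_\rho$, $1<\rho<2$ | $n^{-\rho/(3\rho+2d-4)}$ |
| $\ell_2$ | $n^{-1/(d+1)}$ |
| $\ell_\rho$, $2<\rho<\infty$ | $n^{-2/(d\rho+2)}$ |

The networks in the lower bound consist of three units of bounded norm, together with further units whose weights are as small as we like. Hence, for $\ell_\infty$ attacks, no width-independent bound in terms of weight norms can tend to zero.

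For comparison, consider the adversarial loss and the loss that mixes before attacking:

$$\mathcal L_{\rm adv}(f;\mu)=\mathbb E\max_{\delta\in K}\ell(f(x+\delta),y),\qquad \mathcal L_{\rm rev}(f;\mu)=\mathbb E\max_{\delta\in K}\ell(f(\tilde x+\delta),\tilde y).$$

Standard arguments apply to these.

**Proposition 1.** *For every $K$ and each $\mathcal L'\in\{\mathcal L_c,\mathcal L_{\rm adv},\mathcal L_{\rm rev}\}$,*

$$\mathbb E\sup_{f\in\mathcal N_B}|\mathcal L'(f;P)-\mathcal L'(f;P_n)|\le Cn^{-1/2}(\log n)^{3/2}.$$

So for every norm, attacking first gives a polynomially worse uniform rate than mixing first.

## 6. Conclusion

The IAT loss depends on the locations of adversarial examples, and weight norms do not control these locations. They are controlled by the shape of the attack ball, at a rate that we have determined for every norm. Our bounds differ by a factor $(\log n)^{4/3}$, and they concern fixed dimension, exact attacks and Mixup in the input space. The lower bound is about uniform convergence of the loss. It does not show that gradient training finds the offending networks, and these networks classify the data correctly.

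## Appendix A. Lemmas on Attack Balls

Put $\phi_K(u)=(\operatorname{vol}M(u))^{1/d}$. This function is even, continuous, and positive exactly on $\operatorname{int}K$. For $u,u'\in K$ and $t\in[0,1]$,

$$M(tu+(1-t)u')\supseteq tM(u)+(1-t)M(u').\tag{1}$$

By Brunn–Minkowski, $\phi_K$ is concave on $K$, and so it is largest at $0$. On every line it is absolutely continuous with variation at most $2\phi_K(0)$. Hence $\phi_K\in W^{1,1}(\mathbb R^d)$.

**Lemma 1.** *Let $u\in\operatorname{int}K$.*

*(a) There are an invertible linear map $A$ and a vector $p_0$ with $|p_0|\le d$ such that $\tilde K=A(K-u)$ contains $\frac1{2d}\mathbb B$, and $p_0\cdot\xi+|\xi|\le1$ on $\tilde K$. In particular, $\frac1{2d}\mathbb B\subseteq AM(u)\subseteq\mathbb B$.*

*(b) Some linear function $z\mapsto p\cdot z$ has a unique maximizer $u^*$ on $K$ and has caps $\mathrm{Cap}_t=\{z\in K:p\cdot z\ge p\cdot u^*-t\}$ satisfying*

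$$u+M(u)\subseteq\mathrm{Cap}_2\subseteq\mathrm{Cap}_3\subseteq u+16d\,M(u).$$

*Proof.* (a) By John's theorem, choose $A$ so that the polar body satisfies $p_0+\mathbb B\subseteq\tilde K^\circ\subseteq p_0+d\,\mathbb B$. Since $0\in\tilde K^\circ$, we get $|p_0|\le d$ and $\tilde K^\circ\subseteq2d\,\mathbb B$. Now take polars.

(b) Work in the coordinates of (a). Choose $p\in p_0+\frac12\mathbb B$ at which the support function of $\tilde K$ is differentiable, so that the maximizer is unique. On $\tilde K$ we have $p\cdot\xi+|\xi|/2\le1$, and the maximum of $p\cdot\xi$ lies in $[0,1]$. If $\pm\xi\in\tilde K$, then $p\cdot\xi\ge-1$. If $\xi\in\tilde K$ and $p\cdot\xi\ge-3$, then $|\xi|\le8$. These give the two outer inclusions. ∎

**Lemma 2 (growth).** *For $v>0$ and $\Lambda\ge1$, we have $\omega(\Lambda v)\le C_d\Lambda^{1/(d+1)}\omega(v)$.*

*Proof.* Constants here depend only on $d$. Let $u\in\operatorname{int}K$ and $0<\theta\le1/(8d)$. We find $u'\in K$ with

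$$\operatorname{vol}M(u')\le C\theta^{d+1}\operatorname{vol}M(u),\qquad\operatorname{diam}M(u')\ge\theta\operatorname{diam}M(u).\tag{2}$$

Taking $\theta=c\Lambda^{-1/(d+1)}$ then proves the lemma, since boundary points already have $\operatorname{vol}M(u)=0$.

Use the coordinates of Lemma 1(a), and write $\tilde M(\xi)=\{w:\xi\pm w\in\tilde K\}$. Let $e$ be a unit vector along a diameter of $M(u)$. After a rotation, $e\cdot A^{-1}w=\mu w_1$, where $\mu\ge\frac12\operatorname{diam}M(u)$ because $AM(u)\subseteq\mathbb B$. Also $\operatorname{vol}AM(u)\ge c$. So it suffices to find a set $\tilde M(\xi^*)$ of volume at most $C\theta^{d+1}$ containing a vector with first coordinate $\theta$.

*Step 1: a small central section.* Write $p_0=(p_{01},q_0)$ and

$$\chi(t,q)=\max\{q\cdot\zeta:(t,\zeta)\in\tilde K\},\qquad |t|\le\tfrac1{2d},\quad|q-q_0|\le1 .$$

This function is concave in $t$ and convex in $q$, and $0\le\chi\le2$ by Lemma 1(a). Choose a ball $Q$ of radius $1/4$ on which $|q|\ge1/4$ and $|q-q_0|\le3/4$.

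The second derivative of a bounded convex function of one variable has bounded mass away from the endpoints. Its second difference with step $\theta$ therefore has integral $O(\theta^2)$ there. Averaging over $|t|\le1/(4d)$ and $q\in Q$, we find $(t,q)$ at which all $d$ coordinate second differences of $\chi$ are at most $C\theta^2$ in absolute value.

Let $\xi=(t,\zeta)$ be the midpoint of two points of $\tilde K$ attaining $\chi(t\pm\theta,q)$. Then $q\cdot\zeta\ge\chi(t,q)-C\theta^2$. If $(0,w')\in\tilde M(\xi)$, it follows that $|q\cdot w'|\le C\theta^2$. Moreover,

$$2q\cdot\zeta+2\theta w_i'=(q+\theta e_i)\cdot(\zeta+w')+(q-\theta e_i)\cdot(\zeta-w')\le2\chi(t,q)+C\theta^2,$$

so $|w_i'|\le C\theta$ by symmetry. The section $\tilde M(\xi)\cap\{w_1=0\}$ thus has $(d-1)$-volume at most $C\theta^d$.

Let $w\in\tilde M(\xi)$ maximize $|w_1|$. By construction, $|w_1|\ge\theta$. The central section of a symmetric convex body is the largest of its parallel sections, so $\operatorname{vol}\tilde M(\xi)\le C|w_1|\theta^d$.

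*Step 2: shortening.* After a change of sign of $w$, the point $\xi+w$ lies on $\partial\tilde K$. Let $\nu$ be a unit outer normal there. Put $\kappa=\theta/|w_1|\le1$ and $\xi^*=\xi+(1-\kappa)w$. Then $\pm\kappa w\in\tilde M(\xi^*)$.

The point $\xi$ is a convex combination of $\xi^*$ and $\xi-w$, with weight at least $1/2$ on $\xi^*$. By (1) and the choice of $\nu$,

$$\tilde M(\xi^*)\subseteq2\tilde M(\xi)\cap\{z:|\nu\cdot z|\le\kappa\,\nu\cdot w\}.$$

Let $\Sigma$ be the $(d-1)$-volume of $2\tilde M(\xi)\cap\nu^\perp$. The right side has volume at most $2\kappa(\nu\cdot w)\Sigma$. The body $2\tilde M(\xi)$ contains a double cone of volume $4(\nu\cdot w)\Sigma/d$. Hence $\operatorname{vol}\tilde M(\xi^*)\le C\kappa\operatorname{vol}\tilde M(\xi)\le C\theta^{d+1}$, which proves (2). ∎

The next lemma is the key estimate. Think of $c_1,c_2,\dots$ as candidate attacks, listed from strongest to weakest. For most $x$, every feasible candidate that beats the best one in a slightly shrunken ball lies close to it.

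**Lemma 3 (stability).** *Let $K$ be any symmetric convex body, let $\phi=\phi_K$, and let $a,b,s>0$. Suppose that $\phi(u)\ge b$ whenever $\operatorname{diam}M(u)\ge s$. Given $c_1,\dots,c_N\in\mathbb R^d$, let $k^*=k^*(x)$ be the first index with $\phi(x-c_k)\ge a$, and put*

$$\Delta(x)=\max\{|c_i-c_{k^*}|:i\le k^*,\ \phi(x-c_i)>0\},$$

*with $\Delta(x)=0$ if there is no such index. Then, with $U=\bigcup_k(c_k+K)$,*

$$\operatorname{vol}\{\Delta\ge2\sqrt d\,s\}\le3d^2\,\frac ab\,\operatorname{vol}U .$$

*Proof.* We may assume $b\ge2a$, as the bound is otherwise trivial. Write $u_k=x-c_k$ and $\phi_k=\phi(u_k)$.

*Step 1: a colored version.* Suppose that the points are colored, with points of different colors at distance at least $s$. Call $x$ *bad* if $k^*$ exists and some $i<k^*$ with $\phi_i>0$ has a different color from $k^*$. We show that the bad set has volume at most $d(a/b)\operatorname{vol}U$.

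Let $R_k^\sigma$ be the maximum of $\phi_i$ over $i\le k$ of color $\sigma$, or $0$ if there is no such $i$. Set

$$W_k=\min\Big\{a,\sum_\sigma R_k^\sigma\Big\},\qquad w_k=W_k-W_{k-1},\qquad I=-\sum_k\nabla w_k\cdot u_k .$$

Each $w_k$ is a compactly supported $W^{1,1}$ function. Integration by parts gives

$$\int I\,dx=d\int W_N\,dx\le d\,a\operatorname{vol}U.\tag{3}$$

It remains to show that, almost everywhere, $I\ge0$, with $I\ge b$ on the bad set.

Fix $x$, and let $t$ be the first index with $W_t=a$. If there is none, put $t=N+1$ and $u_t=0$. Call $k<t$ *active* if $w_k>0$. For active $k$ we have $0<\phi_k<a$ and $w_k=\phi_k-\phi_{k^-}$. Here $k^-$ is the previous active index of the same color, and its term is omitted if there is none. If $t\le N$, then $w_t=a-\sum\phi_k$, summed over the last active index of each color. All other $w_k$ vanish.

There are finitely many such patterns, and two Sobolev functions have equal gradients almost everywhere on the set where they agree. We may therefore differentiate these identities. Collecting terms gives

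$$I=\sum_{k\text{ active}}\nabla\phi(u_k)\cdot(u_{k^+}-u_k)\quad\text{a.e.},$$

where $k^+$ is the next active index of the same color, or $t$ if there is none.

By concavity, each term is at least $\phi(u_{k^+})-\phi(u_k)$. This is nonnegative if $k^+=N+1$, since $\phi$ is largest at $0$. It is also nonnegative if $k^+$ has the color of $k$, since $w_{k^+}>0$.

In the remaining case, $k^+=t\le N$ has another color. For $\bar u=(u_k+u_t)/2$, the set $M(\bar u)$ contains $\pm(u_t-u_k)/2$, so it has diameter at least $s$. Hence

$$\nabla\phi(u_k)\cdot(u_t-u_k)\ge2\big(\phi(\bar u)-\phi(u_k)\big)\ge2(b-a)\ge b .$$

This case occurs whenever $x$ is bad. Indeed, $t\le k^*$. If $t=k^*$, the color of $i$ has an active index. If $t<k^*$, the color of $t$ contributes less than $a$ to $\sum_\sigma R_t^\sigma\ge a$, so another color has an active index. With (3), this completes Step 1.

*Step 2: choosing colors.* For a coordinate $l$ and a residue $r\in\{0,1,2\}$, delete the points with $\lfloor(c_k)_l/s\rfloor\equiv r\pmod3$. The others lie in half-open slabs of width $2s$, separated by gaps of width $s$. Color them by slab.

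If $\Delta(x)\ge2\sqrt d\,s$ is attained at $i$, then $c_i$ and $c_{k^*}$ differ by at least $2s$ in some coordinate. Some residue deletes neither point, and $x$ is bad for that sublist. Summing over the $3d$ sublists proves the lemma. ∎

For $0<\eta\le1/4$, partition $\mathbb R^d$ into half-open cubes of side $c\eta$, with $c$ so small that two points of a cube differ by an element of $\eta K$. Let $[z]$ be the center of the cube containing $z$. Put

$$G=\{[z]:z\in\Omega+K\},\qquad K^-=(1-\eta)K,\qquad K^+=(1+2\eta)K .$$

**Lemma 4 (compression).** *For $0<a\le1$ there is a family $\Pi_a$ of orderings of $G$, with $\log|\Pi_a|\le Ca^{-d}\log(1/\eta)$, that has the following property. For every continuous $g$ there is $\pi\in\Pi_a$ in which, for all $x\in\Omega$, the point $[T_g(x)]$ precedes every other $c\in G$ with $\phi_{K^-}(x-c)\ge a$.*

*Proof.* Rank the points $z\in\mathbb R^d$ lexicographically by $(g(z),z)$. Say that one cube beats another if some point of the first ranks above all points of the second. This is a strict partial order, so it extends to an ordering $\pi_0$ of $G$. If $x\in c+K^-$, then the cube of $c$ lies in $x+K$. Therefore

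$$[T_g(x)]\text{ precedes, in }\pi_0,\text{ every other }c\in G\text{ with }x\in c+K^-.\tag{4}$$

Scan $G$ in the order $\pi_0$. Keep $c$ if $c+\frac12K^-$ adds volume at least $(a/2)^d$ to the union of these half-size balls around the points already kept. The kept list $c_1,\dots,c_N$ has length $N\le Ca^{-d}$.

Put $V_k=\bigcup_{i\le k}(c_i+K^-)$ and $D=\{\phi_{K^-}\ge a\}$, which we may assume to be nonempty. If $k$ points have been kept just after $c$ is processed, then

$$c+D\subseteq V_k.\tag{5}$$

This is clear if $c$ is kept. Otherwise, let $x\in c+D$. The half-size balls around $x$ and $c$ overlap in volume at least $(a/2)^d$. So the one around $x$ meets the one around some $c_i$ with $i\le k$, and then $x\in c_i+K^-$.

Define $r(c)=\min\{k:c+D\subseteq V_k\}$. Let $\pi$ order $G$ by increasing $r$. Among the points with $r=k$, put $c_k$ first if it is one of them, and order the rest lexicographically. The ordering $\pi$ depends only on the kept list, which gives the bound on $|\Pi_a|$.

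Now let $c=[T_g(x)]$, and let $k$ be as in (5), so that $r(c)\le k$. Suppose that $c'\ne c$ and $x\in c'+D$. Then $x\in c_i+K^-$ for some $i\le r(c')$. By (4), either $i>k$, or $i=k$ and $c=c_k$. In both cases $c$ precedes $c'$ in $\pi$. ∎

## Appendix B. Proofs

**Proof of Theorem 1.** (1) If $\partial K$ contains a segment $[u-w,u+w]$ with $w\ne0$, then $M(u)$ has volume zero and diameter at least $2|w|$. Conversely, suppose that $\omega(v)\not\to0$. There are then $u_k\pm w_k\in K$ with $|w_k|\ge c$ and $\phi_K(u_k)\to0$. A subsequential limit is a nontrivial segment in $K$ whose midpoint lies on $\partial K$.

(2) Apply Lemma 2 with $\Lambda v=\operatorname{vol}K$, noting that $M(0)=K$.

(3) Take $\epsilon=1$ and put $h=1-\sum_i|u_i|^\rho$. If $h=0$, then $M(u)=\{0\}$. If $h\ge1/2$, its volume is bounded below. So assume $0<h<1/2$, and let $u_1$ be a coordinate of largest modulus, so that $|u_1|\asymp1$.

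Let $g_i$ be the derivative of $|\cdot|^\rho$ at $u_i$. By homogeneity and Taylor's formula,

$$|u_i+t|^\rho-|u_i|^\rho-g_it\asymp\Psi_i(|t|),\qquad\Psi_i(t)=t^2(|u_i|+t)^{\rho-2}.$$

Define $l_i$ by $\Psi_i(l_i)=h$. Since $\Psi_i(t)/t$ is increasing, $M(u)$ lies between two constant dilates of

$$\{w:|g\cdot w|\le h,\ |w_i|\le l_i\text{ for all }i\}.$$

Up to constants, each $l_i$ lies between $h^{1/2}$ and $h^{1/\rho}$. The first value occurs when $|u_i|\asymp1$, and the second when $u_i=0$. Also $g_i^2l_i^2\le Ch(|u_i|+l_i)^\rho\le Ch$. The constraint on $w_1$ therefore follows from the others up to a constant, and

$$\operatorname{vol}M(u)\asymp h\prod_{i\ge2}l_i,\qquad s:=\operatorname{diam}M(u)\asymp\max_{i\ge2}l_i .$$

For $\rho\ge2$ we have $h\gtrsim s^\rho$ and $l_i\gtrsim h^{1/2}$. The volume is then $\gtrsim s\,h^{d/2}\gtrsim s^{1+d\rho/2}$. This order is attained when $u_2=0$ and the other coordinates are equal.

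For $\rho\le2$ we have $h\gtrsim s^2$ and $l_i\gtrsim h^{1/\rho}$. The volume is then $\gtrsim s\,h^{1+(d-2)/\rho}\gtrsim s^{3+2(d-2)/\rho}$. This order is attained when $u_1=u_2$ and the other coordinates vanish. ∎

**Proof of Theorem 2.** We use two standard facts. The $1$-Lipschitz functions from a bounded set to $[-1,1]$ have a uniform $t$-net of cardinality at most $\exp(Ct^{-d})$ (Kolmogorov and Tikhomirov, 1959). For a family of at most $e^H$ functions, with $H\ge1$, $|F|\le\tau$ and $PF^2\le\sigma^2$,

$$\mathbb E\max_F|(P_n-P)F|\le C\big(\sigma\sqrt{H/n}+\tau H/n\big)\tag{6}$$

(van der Vaart, 1998, Lemma 19.33).

Put $m=n/\log n$, $\bar\omega=\omega(1/m)$ and $\eta=n^{-2}$. Let $J$ be the least integer with $2^{Jd}\ge m$. For $0\le j\le J$ put

$$a_j=2^{-j}\min\{1,\phi_K(0)/4\},\qquad\tau_j=2^{(J-j)d}\,\bar\omega .$$

Theorem 1(2) gives $\bar\omega\ge c\,m^{-1/(d+1)}\ge c\,2^{-J}$.

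*Step 1: brackets.* Fix $g$ and $\gamma$, and take $\pi\in\Pi_{a_j}$ from Lemma 4. For $x\in\Omega$, let $c^*(x)$ be the first grid point with $\phi_{K^+}(x-c)\ge2a_j$. It exists because $[x]$ qualifies, by concavity. Let $\Delta$ be the function of Lemma 3 for the body $K^+$, the ordering $\pi$ and the threshold $2a_j$.

We have $\phi_{K^+}^d\le\phi_{K^-}^d+C\eta$ and $C\eta\le a_J^d$. Hence $\phi_{K^-}(x-c^*(x))\ge a_j$, so $[T_g(x)]$ equals or precedes $c^*(x)$. Also $x-[T_g(x)]\in\operatorname{int}K^+$. If $\gamma_j$ approximates $\gamma$ in a uniform $2^{-j}$-net on $\Omega+2K$, it follows that

$$|\gamma(T_g(x))-\gamma_j(c^*(x))|\le\Delta(x)+C2^{-j}\quad\text{for every }x\in\Omega.\tag{7}$$

Both $\gamma_j\circ c^*$ and $\Delta$ are determined by $(\pi,\gamma_j)$.

Let $t\ge1$. By Lemma 2, an overlap for $K^+$ of diameter at least $Ct\bar\omega$ has volume at least $t^{d+1}/m$. Lemma 3 thus applies with $b=t^{1+1/d}2^{-J}$. Since the density is bounded,

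$$P(\Delta\ge Ct\bar\omega)\le C\,2^{J-j}\,t^{-1-1/d}.$$

Writing $R=2^{(J-j)d}$ and integrating gives

$$P\min(\Delta,\tau_j)^2\le C\bar\omega^2\Big(1+R^{1/d}\int_1^Rt^{-1/d}\,dt\Big)\le C\bar\omega\tau_j .$$

Because $d\ge2$, we also have $2^{-2j}\le C\bar\omega\tau_j$.

Intersect the brackets (7) at levels $0,\dots,j$ with $[-1,1]$, and multiply by $\mathbf 1\{y=y_0\}$. For $h=\gamma(T_g(x))\mathbf 1\{y=y_0\}$, this gives nested brackets $l_j\le h\le l_j+E_j$. As $(g,\gamma)$ varies, the list of brackets up to level $j$ takes at most $e^{H_j}$ values, where $H_j=C2^{jd}\log n$. We have shown that

$$P\min(E_j,\tau_j)^2\le C\bar\omega\tau_j,\qquad H_j/n\le C\bar\omega/\tau_j.\tag{8}$$

*Step 2: chaining.* At each point $(x,y)$, let $j^*$ be the first $j$ with $E_j>\tau_j$, or $J$ if there is none. Since $\tau_0\ge2$ for large $n$, we have $j^*\ge1$. Write

$$h=l_0+\sum_{j=1}^J(l_j-l_{j-1})\mathbf 1\{j^*\ge j\}+\sum_{j=1}^J(h-l_j)\mathbf 1\{j^*=j\}.$$

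By (6), the term $l_0$ contributes at most $Cm^{-1/2}\le C\bar\omega$.

The functions $F_j=(l_j-l_{j-1})\mathbf 1\{j^*\ge j\}$ and $F_j'=E_j\mathbf 1\{j^*=j\}$ are determined by the brackets up to level $j$. Both lie between $0$ and $\min(E_{j-1},\tau_{j-1})$. By (6) and (8), each of these two families has expected maximal deviation at most $C\bar\omega$.

The $j$th term of the last sum lies between $0$ and $F_j'$, so its deviation is at most $|(P_n-P)F_j'|+PF_j'$. For $j<J$, (8) gives $PF_j'\le\tau_{j-1}P(E_j>\tau_j)\le C\bar\omega$. For $j=J$, we have $F_J'\le\tau_{J-1}=2^d\bar\omega$.

The total is at most $CJ\bar\omega$. By Lemma 2, this is at most $C\omega(1/n)(\log n)^{1+1/(d+1)}$. ∎

**Proof of Theorem 3.** *Upper bound.* For $f\in\mathcal H_B$, the kernel

$$\mathbb E_\lambda\,\ell\big(f(\lambda z+(1-\lambda)z'),\lambda y+(1-\lambda)y'\big)$$

is bounded and Lipschitz in $z,z'\in\mathcal X$, uniformly in $f$. Let $\nu$ and $\nu_n$ be the laws of $(\hat x,y)$ under $P$ and $P_n$. Then

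$$\nu_n\otimes\nu_n-\nu\otimes\nu=(\nu_n-\nu)\otimes\nu_n+\nu\otimes(\nu_n-\nu).$$

Integrating out one argument leaves, for each label, a bounded Lipschitz function. We extend it to $\mathbb R^d$ by projection onto $\mathcal X$. Theorem 2 now bounds the gap of $\mathcal L_a$.

For $\mathcal L_c$, the same decomposition leaves the empirical process of bounded Lipschitz functions. By the net above and Dudley's entropy bound, its expected supremum is $O(n^{-1/d}\log n)$. This is $O(\omega(1/n))$ by Theorem 1(2).

*Lower bound, Step 1: a model that is flat near the data.* By robust separability, there are $q_0$, $\delta>0$, $t_-<t_+$ and compact intervals $I_0\subset(-\infty,t_-)$, $I_1\subset(t_+,\infty)$ such that

$$q\cdot z\in I_y\quad\text{whenever }z\in\Omega_y+K\text{ and }|q-q_0|\le\delta .$$

For $A>0$, let $\psi$ equal $-A$ up to $t_-$, equal $1$ from $t_+$ on, and be affine in between. Put $f_0(z)=\psi(q\cdot z)$. This is a network with three units, and it is constant on each attack ball.

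For a map $S$ with $S(x)\in x+K$, and for $\mu\in\{P,P_n\}$, let $\Phi(S,\mu)$ be the Mixup loss of $f_0$ after the data are moved by $S$. Pairs with equal labels contribute an amount independent of $S$. The other pairs contribute

$$\iint_{y=0,\,y'=1}\kappa\big(q\cdot S(x),q\cdot S(x')\big)\,d\mu\,d\mu,\qquad\kappa(t,t')=\int_0^1\ell\big(\psi((1-\lambda)t+\lambda t'),\lambda\big)\varrho(\lambda)\,d\lambda,$$

where $\varrho$ is the sum of the Beta density and its reflection.

Let $\lambda_r$ solve $\psi((1-\lambda_r)t+\lambda_rt')=r$. On $I_0\times I_1$,

$$\partial_t\kappa=\frac1{t'-t}\int_{-A}^1(1-\lambda_r)\varrho(\lambda_r)\Big(\frac{e^r}{1+e^r}-\lambda_r\Big)dr\le C-cA .$$

The constants do not depend on $A$, because $\lambda_r$ stays in a fixed compact subinterval of $(0,1)$. Fix $A$ so that $\partial_t\kappa\le-1$. The function $\kappa$ is also Lipschitz. Choose $B_0$ so that $f_0\in\mathcal N_{B_0-1}$ for all admissible $q$.

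*Step 2: a long overlap.* Let $v=\theta/n$, where $\theta\in(0,1)$ is a constant chosen below. Pick $u\in\operatorname{int}K$ with

$$\operatorname{vol}M(u)\le v,\qquad s:=\operatorname{diam}M(u)\ge\omega(v)/2 .$$

An interior choice is possible because a boundary point can be moved slightly inward, by (1) and the continuity of $\phi_K$.

Take $p,u^*$ from Lemma 1(b). Then $\mathrm{Cap}_3$ has volume at most $Cv$ and diameter at most $Cs$. Some $u^\circ\in\mathrm{Cap}_2$ satisfies $|u^\circ-u^*|\ge s/2$. Replacing $u,p,u^*,u^\circ$ by their negatives if needed, assume $q_0\cdot(u^\circ-u^*)\ge0$. Take $q=q_0+\delta(u^\circ-u^*)/|u^\circ-u^*|$, so that

$$q\cdot(u^\circ-u^*)\ge\delta s/2 .$$

Let $S_0(x)=x+u^*$ on $\Omega_0$ and $S_0(x)=x-u^*$ on $\Omega_1$. Nothing so far depends on the sample.

*Step 3: moving the training attacks.* For each $i$ with $y_i=0$, put $z_i=x_i+u^\circ$. Call such an $i$ *isolated* if no other $z_j$ lies in $x_i+\mathrm{Cap}_3$. Let $n^*$ count those that are not isolated, and let $n_0,n_1$ be the class sizes. A union bound gives $\mathbb En^*/n\le C\theta$. Define

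$$g(z)=p\cdot z+3\max_{i:y_i=0}\big(1-|z-z_i|/r\big)_+ ,$$

with an empty maximum equal to zero. For sufficiently small $r\le\delta s/(4|q|)$, the following hold.

- Every maximizer of $g$ on $x+K$ lies in $x+\mathrm{Cap}_3$.
- The only maximizer is $x+u^*$, unless $x\in\bigcup_i(z_i-\mathrm{Cap}_3+r\mathbb B)$. This set has volume at most $C\theta$.
- For isolated $i$, every maximizer on $x_i+K$ is within $r$ of $z_i$, because $g(z_i)\ge p\cdot(x_i+u^*)+1$.
- For $x\in\Omega_1$, the function $g$ is linear on $x+K$, with unique minimizer $x-u^*$.

Two-layer ReLU networks are dense in $C(\mathcal X)$ (Leshno et al., 1993). Take networks $g_k\to g$ uniformly on $\mathcal X$, and numbers $\eta_k>0$ with $\eta_kg_k\in\mathcal N_{1/k}$. Then $f_k=f_0+\eta_kg_k$ lies in $\mathcal N_B$, and $f_k\to f_0$ uniformly on $\mathcal X$.

The attack on $f_k$ equals the attack on $g_k$. So its limit points maximize $g$ on class $0$ and minimize $g$ on class $1$. The four properties above, the properties of $\kappa$, and Fatou's lemma give

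$$\liminf_k\mathcal L_a(f_k;P)\ge\Phi(S_0,P)-Cs\theta,$$

$$\limsup_k\mathcal L_a(f_k;P_n)\le\Phi(S_0,P_n)-\frac{\delta s}4\,\frac{n_0n_1}{n^2}+Cs\,\frac{n^*}n .$$

Also $\mathcal L_c(f_k;\mu)\to\Phi(\mathrm{id},\mu)$. For the deterministic maps $S=S_0$ and $S=\mathrm{id}$, we have $|\mathbb E\Phi(S,P_n)-\Phi(S,P)|\le C/n$, since only diagonal pairs cause bias. Finally, $\mathbb E[n_0n_1]\ge cn^2$. Therefore

$$\mathbb E\sup_{f\in\mathcal N_B}\big(\mathcal L(f;P)-\mathcal L(f;P_n)\big)\ge(c-C\theta)s-C/n .$$

Fix $\theta$ so that $C\theta\le c/2$. Lemma 2 gives $s\ge c\,\omega(1/n)$, and Theorem 1(2) shows that $C/n$ is negligible. ∎

**Proof of Proposition 1.** Every $f\in\mathcal N_B$ is $B$ times a convex combination of units $\pm(w\cdot x+b)_+$ with $|w|+|b|\le1$. Following Maurey's method, sample $k$ of these units. By symmetrization and contraction, the resulting average approximates $f$ on $\mathcal X$ with expected uniform error at most $Ck^{-1/2}$. Discretizing the units gives, for $t\le1/2$, a uniform $t$-net of log-cardinality at most $Ct^{-2}\log(1/t)$.

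Each of the three losses averages, over pairs of samples, a bounded kernel that is $1$-Lipschitz in $f$ for the uniform norm. Its bias is $O(1/n)$. By McDiarmid's inequality, the centered empirical loss has sub-Gaussian increments at scale $C\|f-f'\|_\infty/\sqrt n$. Dudley's entropy bound, truncated at $t=n^{-1/2}$, gives the claim. ∎
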